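\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{appendixassumption}{Assumption}
\renewcommand{\theappendixassumption}{A.\arabic{appendixassumption}}

\newcommand{\aipw}{\hat{\tau}_{\mathrm{AIPW}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bc}{\hat b_{\mathrm c}}
\newcommand{\eop}{\hfill$\square$}

\title{A short proof of valid causal inference under unobserved
confounding in high-dimensional settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moosavi, Gorbach and de Luna showed that subtracting a plug-in estimate of
the confounding bias from the augmented inverse probability weighting
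estimator gives uniformly valid confidence intervals, provided that the
correlation $\rho$ induced by unobserved confounders vanishes fast enough.
We give a short proof from the weak law of large numbers and Lyapunov's
central limit theorem. The main step is that, up to a negligible error, the
estimated bias is the true bias times an explicit sample factor lying between
$1-\rho^2$ and $1$. This one relation gives the results for both of their
estimators, and it shows that their rate $\sqrt n\rho^3\to0$ is sharp.
The original statement omits an absolute value and three nondegeneracy
bounds. We supply these and show by examples that the statement is false if
any one of them is left out.
\end{abstract}

\section{Introduction}

An observational study can adjust only for the confounders that it records.
Sensitivity analysis, which goes back to \citet{cornfield}, asks how far the
unrecorded ones could move its conclusions. One way to measure their strength
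is the correlation $\rho$ between the errors of an outcome model and a
treatment model \citep{copas,genback}. \citet*{mgl}, hereafter MGL, brought
this approach to the augmented inverse probability weighting (AIPW) estimator
\citep{robins} with high-dimensional nuisance models. Their main result,
Theorem~3, says that the error made in estimating the confounding bias may be
ignored when $\sqrt n\rho^3\to0$. Their Theorem~5 relaxes this to $\rho\to0$
for an estimator with a corrected residual variance.

In this paper, we give one short, self-contained proof of both results.
MGL split the error of the bias estimate into three terms and one of these
into three more, passing through the population residual variance of the
treated. For the corrected estimator they repeat the second split and divide
its last term into five. They take the AIPW expansion and the consistency of
the variance estimator from \citet{farrell15,farrell18}, and a truncated
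moment from \citet{gorbach}. We instead centre each squared residual at its
own conditional variance. This shows that the estimated bias is essentially
$q$ times the true bias, where $q\in[1-\rho^2,1]$ is a sample quantity whose
limit is never needed. The first estimator of MGL replaces $q$ by $1$, and
the second replaces it by a plug-in estimate. The two facts needed about the
AIPW estimator are proved together, from one conditional second moment.

Several ingredients are old. The moment formulas in Lemma~\ref{lem} are those
of the selection model of \citet{heckman}, and the bound on the derivative of
the inverse Mills ratio is found in \citet{sampford}. The bias formula follows
\citet{genback}. Conditioning on covariates and treatments to control the AIPW
remainder is the approach of \citet{farrell18}. The Lipschitz bound and the
triangle inequality in our proof of Theorem~\ref{thm:bias} are also used by
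MGL. Our contribution is the reduction to the factor $q$, together with the
examples that settle how the hypotheses must be read. Other sensitivity
analyses with flexible nuisance fits, such as \citet{scharfstein} and
\citet{bjelac}, use different models, and we know of no other proof of the
theorems considered here. All numbering and comments refer to the arXiv
version of MGL; we have not been able to compare it with the full text of the
journal version \citep{mgl25}.

Section~\ref{s:theory} states the results. Section~\ref{s:examples} gives the
examples, which the proofs do not use, and Section~\ref{s:discussion}
discusses scope. The Appendix contains the complete proofs.

\section{Theory and method}\label{s:theory}

Let $T$ be a binary treatment, $X$ a vector of covariates, and
$Y=TY(1)+(1-T)Y(0)$ the observed outcome. The target is $\tau=E(Y(1))$.
We observe $n$ independent copies of $(X,T,Y)$ under a law $P_n$. All features
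of this law, including the dimension of $X$, may change with $n$. Write $E_n$
for the average over the sample and $E_{n_t}$ for the average over the $n_t$
treated units, and put
\[
\|W\|=E_n[W^2]^{1/2},\qquad \|W\|_t=E_{n_t}[W^2]^{1/2}.
\]
We usually suppress the index $i$ and the argument $X$.

Let $\hat m$ and $\hat e>0$ estimate $m(X)=E(Y(1)\mid X,T=1)$ and
$e(X)=E(T\mid X)$, and let $\tau^-=E(m)$. The AIPW estimator, its influence
function, and the true and estimated variances are
\begin{align*}
\aipw&=E_n\left[\frac{T(Y-\hat m)}{\hat e}+\hat m\right],
&\Psi&=\frac{T(Y-m)}{e}+m-\tau^-,\\
V&=E(\Psi^2),
&\hat V&=\left\|\frac{T(Y-\hat m)}{\hat e}\right\|^2+\|\hat m-\aipw\|^2.
\end{align*}
The first three assumptions are those of MGL.

\begin{assumption}\label{a:pos}
$e(X)>0$.
\end{assumption}

\begin{assumption}\label{a:rates}
The fit $\hat e$ is a function of $\{X_i,T_i\}_{i=1}^n$ alone, and
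\begin{itemize}
\item[a.] $\|\hat e-e\|=o_P(1)$ and $\|\hat m-m\|=o_P(1)$;
\item[b.] $\|\hat e-e\|\,\|\hat m-m\|=o_P(n^{-1/2})$;
\item[c.] $E_n[(\hat m-m)(1-T/e)]=o_P(n^{-1/2})$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a:model}
The treatment is the indicator of $g(X)+\eta>0$, and
$Y(1)=E(Y(1)\mid X)+\xi$ with $\xi=\rho\sigma\eta+\epsilon$. Here
$\eta\sim\mathcal N(0,1)$ is independent of $X$, the error $\epsilon$ is
centred and independent of $(X,\eta)$, $\sigma^2=\mathrm{var}(\xi)<\infty$,
and $\rho=\mathrm{corr}(\xi,\eta)$.
\end{assumption}

The next assumption is not printed in MGL, but their theorem is false if any
of its parts is left out (Section~\ref{s:examples}).

\begin{assumption}\label{a:nondeg}
For a constant $c>0$ that does not depend on $n$,
\begin{itemize}
\item[a.] $e(X)\ge c$;
\item[b.] $\max_{i\le n}T_i/\hat e(X_i)=O_P(1)$;
\item[c.] $\sigma\ge c$.
\end{itemize}
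\end{assumption}

Part a is a hypothesis of the AIPW expansion that MGL cite
\citep[Assumption 1(b)]{farrell18}, and part b is its counterpart for the
fitted weights. MGL use part c when they bound $\hat\sigma-\sigma$ by a
multiple of $\hat\sigma^2-\sigma^2$. Our only moment conditions are in
Assumption~\ref{a:mom} of the Appendix, which is weaker than their
Assumption~A.1. We do not impose their Assumptions A.3 and A.4.

The first result is known from \citet{farrell18} and MGL. We prove it so that
nothing has to be imported.

\begin{theorem}\label{thm:aipw}
Under Assumptions \ref{a:pos}--\ref{a:nondeg} and \ref{a:mom},
\[
\aipw-\tau^-=E_n[\Psi]+o_P(n^{-1/2}),\qquad \hat V-V=o_P(1).
\]
\end{theorem}

It remains to deal with the confounding bias $b=\tau^--\tau$. With $\phi$ and
$\Phi$ the standard normal density and distribution function, define
\[
\lambda(s)=\phi(s)/\Phi(s),\qquad \kappa(s)=\lambda(s)\{s+\lambda(s)\}.
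\]
Lemma~\ref{lem} shows that $b=\rho\sigma E(\lambda(g))$ and $0\le\kappa\le1$.
Given $\rho$ and an estimator $\hat g$ of $g$, MGL estimate $b$ by
\[
\hat b=\rho\hat\sigma E_n[\lambda(\hat g)],\qquad \hat\sigma=\|Y-\hat m\|_t .
\]
The rate conditions for this estimator are
\begin{equation}\label{eq:rates}
\sqrt n\,\rho\,E_n[|\hat g-g|]=o_P(1),\qquad
\sqrt n\,\rho\,\|\hat m-m\|_t=o_P(1).
\end{equation}
MGL print the first without the absolute value. Their Lipschitz argument
requires it, and so does the conclusion (Section~\ref{s:examples}).
The following relation is our main step.

\begin{theorem}\label{thm:bias}
Under Assumptions \ref{a:pos}--\ref{a:nondeg} and \ref{a:mom}, condition
\eqref{eq:rates} and $\rho=o(1)$,
\[
\hat b=q\,b+o_P(n^{-1/2}),\qquad\text{where}\quad
q=\left(1-\rho^2E_{n_t}[\kappa(g)]\right)^{1/2}\in[1-\rho^2,1].
\]
\end{theorem}

Since $b=O(|\rho|)$, replacing $q$ by $1$ costs $O(|\rho|^3)$. This gives the
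main theorem of MGL.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:pos}--\ref{a:nondeg} and \ref{a:mom}, condition
\eqref{eq:rates} and $\sqrt n\rho^3=o(1)$,
\begin{itemize}
\item[a.] $\sqrt n(\aipw-\hat b-\tau)=n^{-1/2}\sum_{i=1}^n\Psi_i+o_P(1)$;
\item[b.] $V^{-1/2}\sqrt n(\aipw-\hat b-\tau)\to_d\mathcal N(0,1)$;
\item[c.] $\hat V-V=o_P(1)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathcal P_n$ be sets of laws such that every sequence
$P_n\in\mathcal P_n$ satisfies the hypotheses of Theorem~\ref{thm:main}.
For $\alpha\in(0,1)$ and $c_\alpha=\Phi^{-1}(1-\alpha/2)$,
\[
\sup_{P\in\mathcal P_n}\left|\pr_P\left(|\aipw-\hat b-\tau|\le
c_\alpha(\hat V/n)^{1/2}\right)-(1-\alpha)\right|\to0 .
\]
\end{corollary}

\noindent\textbf{Proof.}
Choose $P_n$ within $1/n$ of the supremum. Along this sequence
$\liminf V>0$, by \eqref{eq:V} below, so parts b and c and Slutsky's lemma
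give limiting coverage $1-\alpha$.\eop

\medskip
The rate in Theorem~\ref{thm:main} cannot be relaxed. Indeed, under the
hypotheses of Theorem~\ref{thm:bias}, the remainder in part a equals
$\sqrt n(1-q)b+o_P(1)$. For $g=0$ and $\sigma=1$ we have
$q^2=1-2\rho^2/\pi$ and $(1-q)b\sim\sqrt2\,\pi^{-3/2}\rho^3$, so in that case
part a holds only if $\sqrt n\rho^3\to0$.

Theorem~\ref{thm:bias} also points to the remedy, which is to divide by an
estimate of $q$:
\[
\bc=\hat b/\hat q,\qquad
\hat q=\left(1-\rho^2E_{n_t}[\kappa(\hat g)]\right)^{1/2}.
\]
This is exactly the corrected estimator of MGL, whose $\hat\sigma_{\mathrm c}$
equals $\hat\sigma/\hat q$. The next result is their Theorem~5.

\begin{theorem}\label{thm:corrected}
With $\bc$ in place of $\hat b$, Theorem~\ref{thm:main} and
Corollary~\ref{cor} remain true when $\sqrt n\rho^3=o(1)$ is weakened to
$\rho=o(1)$.
\end{theorem}

\section{Examples: Why the hypotheses must be amended}\label{s:examples}

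Each example violates exactly one of the four amendments and satisfies the
hypotheses printed in Theorems 3 and 5 of MGL. Unless stated otherwise,
$X=(1,Z)$, $\rho=0$, $\sigma=1$, $\epsilon$ is normal, $\hat g=g=0$,
$\hat e=\Phi(\hat g)$ and $\hat m=m=0$. Any choice of $m$ is realised by taking
$E(Y(1)\mid X)=m-\rho\sigma\lambda(g)$.

Since $\hat m=m$ throughout, every condition involving $\hat m-m$ holds
trivially. The moment assumptions of MGL hold as well: uniformly in $n$, the
variables $\xi$, $Y(1)-m$, $g(X)$, $\lambda(g(X))$ and $\lambda(\hat g(X))$
have bounded absolute moments of order $4.4$, and $m$ and
$E(\{Y(1)-m\}^4\mid X)$ are bounded. In each example
$\bc-\hat b=O_P(|\rho|^3)=o_P(n^{-1/2})$, so the failure affects both
estimators.

\paragraph{The absolute value in \eqref{eq:rates}.}
Let $Z$ be Bernoulli$(1/2)$ with sample mean $\bar Z$, and take
$\rho=n^{-1/5}$, $g=Z$ and $\hat g=Z+\rho(Z-\bar Z)$. Then $E_n[\hat g-g]=0$.
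Since $\lambda'=-\kappa$, Taylor's formula gives
\[
E_n[\lambda(\hat g)-\lambda(g)]
=\rho\,\bar Z(1-\bar Z)\{\kappa(0)-\kappa(1)\}+O(\rho^2),
\]
where $\kappa(0)\approx0.64$ and $\kappa(1)\approx0.37$.
Theorem~\ref{thm:main} applies if $\hat b$ is computed from $g$. Computing it
from $\hat g$ adds $\rho\hat\sigma$ times the last display. As
$\hat\sigma\to_p1$ and $\sqrt n\rho^2\to\infty$, the coverage tends to zero.

\paragraph{Assumption \ref{a:nondeg}a.}
Let $Z$ be Bernoulli$(n^{-2})$ and $\hat g=g=Z\,\Phi^{-1}(n^{-2})$. Then
$V=E(1/e)\to3$. With probability tending to one all $Z_i$ are zero, so
$\hat V\to_p2$ and Theorem~\ref{thm:main}c fails.

\paragraph{Assumption \ref{a:nondeg}b.}
Let $Z$ be uniform on $(0,1)$ and let $j$ be the treated unit with the largest
$Z_i$. Choose $\hat g$ so that $\hat e=1/n$ at $X_j$ and $\hat e=1/2$
elsewhere. Then $\|\hat e-e\|^2\le1/n$. The remainder in
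Theorem~\ref{thm:main}a is $(n-2)Y_j/\sqrt n$ with $Y_j$ standard normal, and
it diverges.

\paragraph{Assumption \ref{a:nondeg}c.}
Let $\rho=n^{-1/5}$. Let $\epsilon$ be symmetric, with $|\epsilon|=n^{1/4}$
with probability $n^{-11/10}$ and $\epsilon=0$ otherwise. Then
$\sigma^2=n^{-3/5}/(1-\rho^2)$ and $\sqrt n\,b\to\lambda(0)$. With probability
tending to one all $\epsilon_i$ vanish, so $\hat\sigma=O_P(\rho\sigma)$ and
$\sqrt n\,\hat b\to_p0$. The remainder in Theorem~\ref{thm:main}a is
$\sqrt n(b-\hat b)\to_p\lambda(0)>0$. The same happens with $\hat m=m=Z$ and
$Z$ Bernoulli$(1/2)$, so a lower bound on $V$ would not suffice.

\section{Discussion}\label{s:discussion}

The cubic rate has a simple origin. The bias is of order $\rho$, and selection
into treatment shrinks the residual standard deviation by a relative amount of
at most $\rho^2$. Keeping this shrinkage as a sample quantity removes the need
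for limits of $E_{n_t}[g\lambda(g)]$ and $E_{n_t}[\lambda^2(g)]$. It also helps
to keep these two terms together: $s\lambda(s)$ and $\lambda^2(s)$ are neither
bounded nor Lipschitz, whereas their sum $\kappa(s)$ is both.

Strict overlap excludes a probit index that is unbounded below, but the proof
does not depend on this. Assumptions \ref{a:nondeg}a and \ref{a:nondeg}b enter
only through \eqref{eq:weights} and \eqref{eq:moments}, so all results hold
with $e(X)>0$ whenever those two displays do. As in MGL, the rates of the
nuisance estimators are hypotheses. We do not verify them for particular
fitting methods, and we do not treat inference for a fixed nonzero $\rho$.

\section{Appendix}

Put $U=Y(1)-m$, $d=\hat m-m$, $w=T/e$, $\hat w=T/\hat e$ and $D=\hat w-w$.
By the definition of $m$, we have $E(U\mid X,T=1)=0$.

\begin{appendixassumption}\label{a:mom}
For some $r>0$, $E(U^4)$ and $E(|m|^{2+2r})$ are bounded in $n$.
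\end{appendixassumption}

We use two textbook limit theorems. For each $n$, let $W_1,\dots,W_n$ be
i.i.d., with $E(|W|^{2+\delta})$ bounded in $n$ for some $\delta>0$. Then
$\|W\|^2-E(W^2)=o_P(1)$ (weak law). If also $E(W)=0$ and $\liminf E(W^2)>0$,
then $\sqrt nE_n[W]/E(W^2)^{1/2}\to_d\mathcal N(0,1)$ (Lyapunov).

\begin{lemma}\label{lem}
We have $\lambda'=-\kappa$ and $0\le\kappa\le1$. Under
Assumption~\ref{a:model},
\[
m=E(Y(1)\mid X)+\rho\sigma\lambda(g),\qquad
E(U^2\mid X,T=1)=\sigma^2\{1-\rho^2\kappa(g)\}.
\]
In particular, $b=\rho\sigma E(\lambda(g))$.
\end{lemma}

\noindent\textbf{Proof.}
From $\phi'(x)=-x\phi(x)$ we get $\lambda'=-\kappa$,
$\int_{-s}^\infty x\phi(x)\,dx=\phi(s)$ and
$\int_{-s}^\infty x^2\phi(x)\,dx=\Phi(s)-s\phi(s)$. Given $\eta>-s$, the
variable $\eta$ therefore has mean $\lambda(s)$ and variance $1-\kappa(s)$.
The mean exceeds $-s$ and the variance is nonnegative, so $0\le\kappa\le1$.
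Given $X$, the event $T=1$ is $\eta>-g(X)$, and conditioning on it leaves
$\epsilon$ independent of $\eta$, with mean zero and variance
$\sigma^2(1-\rho^2)$. Adding the means and the variances of $\rho\sigma\eta$
and $\epsilon$ gives the two formulas.\eop

\medskip
We record what is needed from overlap. Since
$|D|\le c^{-1}(\max_i\hat w_i)|\hat e-e|$, Assumptions \ref{a:rates}a,
\ref{a:rates}b and \ref{a:nondeg}b and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:weights}
\|D\|=o_P(1),\qquad \|\hat wd\|=o_P(1),\qquad E_n[Dd]=o_P(n^{-1/2}).
\end{equation}
Since $\Phi(g)=e\ge c$, for some $\delta\in(0,2r]$ the quantities
\begin{equation}\label{eq:moments}
1/\pr(T=1),\quad E(\lambda^2(g)),\quad E(|wU|^{2+\delta})
\quad\text{are bounded in }n.
\end{equation}
In particular, $n/n_t=O_P(1)$. Also, $U=\xi-\rho\sigma\lambda(g)$ with $\xi$
independent of $X$, so $\sigma^2\le E(U^2)$ is bounded and $b=O(|\rho|)$.

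\subsection{Proof of Theorem \ref{thm:aipw}}

Given $\mathcal F=\{X_i,T_i\}_{i=1}^n$, the $D_i$ are constants that vanish
for untreated units, so the $D_iU_i$ are independent and centred. By
Lemma~\ref{lem} and \eqref{eq:weights},
\[
E\left(n(E_n[DU])^2\mid\mathcal F\right)
=E\left(\|DU\|^2\mid\mathcal F\right)\le\sigma^2\|D\|^2=o_P(1).
\]
By the conditional Markov inequality and bounded convergence, both
$\sqrt nE_n[DU]$ and $\|DU\|$ are $o_P(1)$. The first of these, with
\eqref{eq:weights} and Assumption~\ref{a:rates}c, gives
\[
\aipw-\tau^--E_n[\Psi]=E_n[DU]-E_n[Dd]+E_n[(1-w)d]=o_P(n^{-1/2}).
\]
The second gives
\[
\|\hat w(Y-\hat m)-wU\|\le\|DU\|+\|\hat wd\|=o_P(1).
\]
Since $\Psi$ is centred with bounded variance, we also have
\[
\|(\hat m-\aipw)-(m-\tau^-)\|\le\|d\|+|\aipw-\tau^-|=o_P(1).
\]
The triangle inequality and the weak law, applied to $wU$ and $m-\tau^-$, now
show that $\hat V=E(w^2U^2)+\mathrm{var}(m)+o_P(1)$. Finally,
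$V=E(w^2U^2)+\mathrm{var}(m)$ because $E(wU\mid X)=0$.\eop

\subsection{Proof of Theorem \ref{thm:bias}}

Lemma~\ref{lem} gives $1-\rho^2\le q^2\le q\le1$. It also shows that
$T[U^2-\sigma^2\{1-\rho^2\kappa(g)\}]$ is centred. This variable has bounded
variance, and its sample average is $(n_t/n)(\|U\|_t^2-\sigma^2q^2)$. Hence
$\|U\|_t^2-\sigma^2q^2=O_P(n^{-1/2})$ by Chebyshev's inequality. Since
$\hat\sigma=\|U-d\|_t$, and $\sigma q\ge c/2$ for large $n$,
\[
|\hat\sigma-\sigma q|
\le\|d\|_t+\frac{\bigl|\|U\|_t^2-\sigma^2q^2\bigr|}{\sigma q}
=\|d\|_t+O_P(n^{-1/2}).
\]
In particular $\hat\sigma=O_P(1)$, as $\|d\|_t^2\le(n/n_t)\|d\|^2$. Next,
$|\lambda'|\le1$ and Chebyshev's inequality give
\[
|E_n[\lambda(\hat g)]-E(\lambda(g))|\le E_n[|\hat g-g|]+O_P(n^{-1/2}).
\]
Multiplied by $\rho$, both bounds are $o_P(n^{-1/2})$, by \eqref{eq:rates} and
$\rho=o(1)$. So is
\[
\hat b-qb=\rho(\hat\sigma-\sigma q)E(\lambda(g))
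+\rho\hat\sigma\{E_n[\lambda(\hat g)]-E(\lambda(g))\},
\]
as claimed.\eop

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem~\ref{thm:bias},
$|\hat b-b|\le\rho^2|b|+o_P(n^{-1/2})=o_P(n^{-1/2})$. Since $\tau=\tau^--b$,
parts a and c follow from Theorem~\ref{thm:aipw}. Part b follows from part a
and Lyapunov's theorem, because $E(|\Psi|^{2+\delta})$ is bounded and
\begin{equation}\label{eq:V}
V\ge E(w^2U^2)=\sigma^2E\left(\{1-\rho^2\kappa(g)\}/e\right)\ge c^2(1-\rho^2),
\end{equation}
where $\rho\to0$.\eop

\subsection{Proof of Theorem \ref{thm:corrected}}

We first check that $L=\sup_s|\kappa'(s)|$ is finite. For $s\ge0$, the
derivative $\kappa'=\lambda\{1-\kappa-(s+\lambda)^2\}$ is bounded because
$\lambda\le2\phi$. For $s\le0$, let $W_s$ have density proportional to
$\exp(sx-x^2/2)$ on $x>0$. The logarithm of the normalising constant is
$\log\{\Phi(s)/\phi(s)\}$, so its third derivative, $-\kappa'(s)$, is the
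third central moment of $W_s$. As $W_s\ge0$, this moment is at most $E(W_s^3)$
in absolute value. Moreover $E(W_s^3)\le E(W_0^3)$, since the derivative of
$E(W_s^3)$ is $\mathrm{cov}(W_s^3,W_s)\ge0$.

For large $n$, both $q$ and $\hat q$ are at least $1/2$. By \eqref{eq:rates},
\[
|q-\hat q|\le|q^2-\hat q^2|\le L\rho^2(n/n_t)E_n[|\hat g-g|]=o_P(n^{-1/2}).
\]
Theorem~\ref{thm:bias} then gives
\[
\bc-b=\{(\hat b-qb)+(q-\hat q)b\}/\hat q=o_P(n^{-1/2}).
\]
This replaces the first sentence of the proof of Theorem~\ref{thm:main}.
The rest of that proof, and the proof of Corollary~\ref{cor}, need only
$\rho=o(1)$.\eop

\end{document}
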